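\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\wick}[1]{\mathopen{:}#1\mathclose{:}}
\newcommand{\negl}{\mathrm{negl}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dz}{dz}
\DeclareMathOperator{\hub}{hub}
\title{Minimizing Finite Sums with Bounded Memory:\\ Trading Stored Bits for Repeated Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many independently and uniformly sampled functions an algorithm must visit in order to minimize a strongly-convex average of $n$ smooth convex functions on $\R^p$ with condition number $\kappa$. The known fast methods either store a table, as SAG does, or evaluate a sampled function more than once, as SVRG does. We determine the rate at which these two resources can be exchanged in high dimension. Consider any randomized algorithm that keeps $mp$ bits between visits, where $1\le m\le n$. It makes one gradient or proximal query per visit, except on a fraction $\rho$ of the visits, announced before the sample is drawn, where it may make polynomially many. Fix $\eta>0$. If $n$ is large, $\kappa$ is at most polynomial in $n$, and $p$ is at least a sufficiently large polynomial in $n$, then the algorithm needs $n^{1-\eta}(1+\sqrt{\kappa/(m+\rho n)})$ visits in the worst case. Nothing is assumed about how it encodes its state or forms its queries. An accelerated method attains $n(1+\sqrt{\kappa/(m+\rho n)})$, up to logarithmic factors in the visits and the memory. In this regime, therefore, a method with one query per visit and room for only a few vectors cannot improve on the accelerated full gradient method by any power of $n$.
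\end{abstract}

\section{Introduction}

Fitting a model to $n$ data points usually leads to a problem of the form
\begin{equation}\label{eq:problem}
\min_{x\in\R^p}\quad g(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where $f_i$ is the loss on the $i$-th point or group of points. We consider the case where each $f_i$ is convex with an $L$-Lipschitz gradient and $g$ is $\mu$-strongly convex, and we write $\kappa=L/\mu$. Logarithmic factors are omitted from the costs quoted in this section.

The \emph{accelerated full gradient} (AFG) method~\cite{nesterov} solves~\eqref{eq:problem} with $n\sqrt\kappa$ evaluations of the gradients $f_i'$ and stores a few vectors. The \emph{stochastic gradient} (SG) method evaluates one randomly sampled gradient per iteration and stores just as little, but it converges sublinearly. Schmidt, Le Roux and Bach~\cite{sag} showed that one gradient per iteration is enough for fast linear convergence. Their \emph{stochastic average gradient} (SAG) method uses
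\[
x^{k+1}=x^k-\frac{\alpha}{n}\sum_{i=1}^n y_i^k,
\]
where $y_i^k$ is the last gradient computed for $f_i$. It needs $n+\kappa$ evaluations, and acceleration~\cite{catalyst} reduces this to the optimal $n+\sqrt{n\kappa}$. The price is a table of $n$ vectors. The \emph{stochastic variance-reduced gradient} (SVRG) method~\cite{svrg} removes the table by using
\[
x^{k+1}=x^k-\alpha\big(f_{i_k}'(x^k)-f_{i_k}'(\tilde x)+g'(\tilde x)\big)
\]
for a reference point $\tilde x$. Its price is that each sampled function is evaluated twice.

Schmidt et al.\ attribute the speed of SAG to its memory, and they describe the second evaluation as what SVRG pays for doing without it. This raises the question of whether one of the two prices must always be paid. A method has many ways to try to avoid both. It could keep a few coordinates of every gradient, or only their low-order digits, or a hashed sum of many of them. It could also feed one reply into the next query and try to cancel the accumulated noise later. Arguments that follow the linear span of stored vectors do not cover all such strategies.

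Our main contribution is a lower bound that covers all of them. Suppose that a method keeps $mp$ bits between samples, with $1\le m\le n$, and evaluates a fraction $\rho$ of the sampled functions more than once. We show that, up to a factor $n^{o(1)}$, the number of samples needed in the worst case is
\begin{equation}\label{eq:law}
n+n\sqrt{\frac{\kappa}{m+\rho n}}\,.
\end{equation}
Thus \emph{one stored vector is worth one repeated evaluation per pass through the data}. The lower bound assumes that the indices are independent, uniform and not known in advance, and that the method decides whether to repeat before it sees the index. It also assumes that $\kappa$ is at most polynomial in $n$ and that $p$ is at least a large polynomial in $n$. The matching upper bound needs a logarithmic number of bits per stored coordinate.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:analysis} defines the model and states the results. Section~\ref{sec:impl} describes a method that attains~\eqref{eq:law}, and Section~\ref{sec:disc} discusses what remains open. The proofs are in the appendices.

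\section{Related Work}\label{sec:related}

A survey of variance reduction is given in~\cite{survey}. We mention here the work that bears on memory and on our proofs.

\textbf{Methods with a table}: SAG~\cite{sag}, SAGA~\cite{saga} and MISO~\cite{miso} make one gradient query per sample. Dual coordinate ascent~\cite{sdca} and Point-SAGA~\cite{pointsaga} make one proximal query per sample. For general $f_i$, each of these methods stores $n$ vectors.

\textbf{Methods with repeated evaluations}: SVRG~\cite{svrg} and its accelerated variants~\cite{katyusha,mig} store a few vectors. Raj and Stich~\cite{ksvrg} interpolate between SVRG and SAGA by storing several reference points, and they still recompute gradients at those points. Our upper bound is a scheme of the type studied in~\cite{katyusha,mig}, with a standard analysis. We only add a way to supply its gradient differences from a partial table.

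\textbf{Lower bounds for finite sums}: Agarwal and Bottou~\cite{ab}, Lan and Zhou~\cite{lz}, and Woodworth and Srebro~\cite{ws} proved lower bounds of order $n+\sqrt{n\kappa}$, the last for all randomized methods with gradient and proximal queries. Arjevani~\cite{arjevani} showed that knowing the sampled index matters for fast rates. These bounds depend neither on the memory nor on the number of evaluations per sample. Our bound exceeds $n+\sqrt{n\kappa}$ by a factor of up to $n^{1/2-o(1)}$.

\textbf{Lower bounds with limited memory}: Marsden et al.~\cite{marsden} proved trade-offs between memory and queries for a single non-smooth convex function, and these were strengthened in~\cite{bzj,cp,mns}. Raz~\cite{raz} and Sharan et al.~\cite{ssv} proved trade-offs for learning from a stream of fresh examples. Those results concern memory below the order of $p^2$ bits and a number of queries that grows with $p$. Our bound does not grow with $p$, and it concerns whether a method can recognize the contribution of a function that it has seen before.

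\textbf{Sources of the techniques}: The hard problem is built on the chain of Nesterov~\cite{nesterov}, with links hidden by flat regions as in~\cite{ws,cdhs}. Spreading a weak signal over all the functions was used by Peng et al.~\cite{peng} for non-convex sums with unlimited memory. We condition Gaussian matrices on adaptive products as in~\cite{ser}. Our main estimate is a relative of the coin problem for streaming algorithms~\cite{bgw} and of Fourier growth bounds for communication protocols~\cite{gstw}, although we use no result from those two papers.

\section{Complexity Analysis}\label{sec:analysis}

We normalize the problem so that $\mu=1$. Let $\mathcal F(n,p,\kappa)$ be the class of problems~\eqref{eq:problem} in which each $f_i$ is convex with a $\kappa$-Lipschitz gradient, $g$ is $1$-strongly convex, the minimizer satisfies $\norm{x^*}\le1$, and $\norm{f_i'(0)}\le p^4$ for every $i$. The last condition ensures that the relevant gradients can be stored with a logarithmic number of bits per coordinate.

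A \emph{query} to $f_i$ is a pair $(x,\alpha)$ with $x\in\R^p$ and $\alpha\ge0$. The reply is the exact triple
\[
\big(z,\ f_i(z),\ f_i'(z)\big),\qquad z=\arg\min_{z'}\ \alpha f_i(z')+\tfrac12\norm{z'-x}^2 .
\]
This is a gradient query when $\alpha=0$ and a proximal query when $\alpha>0$. A \emph{method with $S$ bits and $N$ visits} has a state in $\{0,1\}^S$ and repeats the following steps $N$ times.
\begin{enumerate}
\item Based on its state, it declares the visit \emph{short} or \emph{long}.
\item An index $i$ is drawn uniformly from $\{1,\dots,n\}$, independently of the past, and is revealed.
\item The method makes one query to $f_i$ in a short visit, or several adaptive queries to $f_i$ in a long visit.
\item It computes a new state from the old state, the index and the replies.
\end{enumerate}
The output $\hat x$ is a function of the final state. All these maps are arbitrary measurable functions, and they may depend on the number of the visit and on a random seed, at no cost in memory. Computation and storage within a visit are unlimited. We say that the method \emph{reaches accuracy $\varepsilon$} if, on every problem in $\mathcal F(n,p,\kappa)$, we have $g(\hat x)-g(x^*)\le\varepsilon$ with probability at least $2/3$.

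\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1)$ and $a\ge1$ there is a constant $D$ with the following property. Let $n\ge D$, $p\ge n^D$, $1\le\kappa\le n^a$, $1\le m\le n$ and $0\le\rho\le1$. Consider a method with at most $mp$ bits and $N$ visits, of which at most $\rho N$ are long, with at most $n^a$ queries in each long visit. If it reaches accuracy $1/4$, then
\[
N\ \ge\ n^{1-\eta}\left(1+\sqrt{\frac{\kappa}{m+\rho n}}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $n\ge2$, $p\ge1$, $\kappa\ge1$, $m\in\{1,\dots,n\}$, $0\le\rho\le1$ and $0<\varepsilon\le1/4$. Accuracy $\varepsilon$ is reached by a method with
\[
S=O\Big(n+mp\log\frac{np\kappa}{\varepsilon}\Big),\qquad
N=O\left(n\log n\,\Big(1+\sqrt{\frac{\kappa}{m+\rho n}}\Big)\log\frac\kappa\varepsilon\right).
\]
It uses only gradient queries. At most $\rho N$ of its visits are long, and each of these makes two queries.
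\end{theorem}

Theorem~\ref{thm:upper} is proved in Appendix~A and Theorem~\ref{thm:lower} in Appendix~B. Table~\ref{tab} compares them with the known rates. In the regime of Theorem~\ref{thm:lower} they have three consequences.

First, take $\rho=0$ and $m=n^{o(1)}$. The bound is then $n^{1-o(1)}\sqrt\kappa$. A method that queries and stores as little as the SG method \emph{gains no power of $n$ from the finite-sum structure}, and does essentially as well by assembling full gradients and running AFG.

Second, suppose that $\kappa\ge n$ and that a method needs at most $n^\eta\sqrt{n\kappa}$ visits. Then $m+\rho n\ge n^{1-4\eta}$. A nearly optimal method must therefore have nearly the whole table of SAG or nearly all the repeated evaluations of SVRG. When $\kappa$ is of order $n$, as with the regularization $1/n$ used in~\cite{sag}, this applies to the rate of SAG itself.

Third, two gradient queries in a long visit are essentially as good as polynomially many proximal queries. Running a local optimizer on the sampled function does not improve the worst case by any power of $n$.

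\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Stored vectors & Long fraction & Visits\\
\hline
AFG & $1$ & $0$ & $n\sqrt\kappa$\\
SAG & $n$ & $0$ & $n+\kappa$\\
Accelerated SAG & $n$ & $0$ & $n+\sqrt{n\kappa}$\\
Accelerated SVRG & $1$ & $1$ & $n+\sqrt{n\kappa}$\\
\hline
Theorem~\ref{thm:upper} & $m$ & $\rho$ & $n\big(1+\sqrt{\kappa/(m+\rho n)}\big)$\\
Lower bound & $mp$ bits & $\rho$ & $n^{1-\eta}\big(1+\sqrt{\kappa/(m+\rho n)}\big)$\\
\hline
\end{tabular}
\caption{Costs up to logarithmic factors. The last row holds under the assumptions of Theorem~\ref{thm:lower}.}
\label{tab}
\end{table}

The idea behind the lower bound is as follows, with $M\approx m+\rho n$. Each $f_i$ contains a large random affine term, and these terms sum to zero. A single reply is then almost useless unless the method remembers something about that function. The Hessians are random matrices of rank about $p/M$ with a common mean $H$. Even a clean gradient difference therefore gives a product with $H$ only up to noise that is $\sqrt M$ times larger. The objective is a chain of about $\sqrt{\kappa/M}$ links. To open a link, the method must find a point that is slightly correlated with a high-degree polynomial of $H$ applied to a new vector. In $\delta n$ visits it should obtain only about $\delta M$ clean differences, so each multiplication by $H$ should lose a power of $\delta$ in correlation.

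We make the last step rigorous with a Lyapunov function. It measures how well sums of products of random matrices can be predicted from the state \emph{together with a random subset of the functions}. This subset accounts for information that the state holds in encoded form and that later visits could decode.

\section{Implementation Details}\label{sec:impl}

Algorithm~\ref{alg} gives the method of Theorem~\ref{thm:upper}. Its parameters are
\[
M=\min\big\{\max\{m,\lfloor\rho n\rfloor\},\lfloor n/2\rfloor\big\},\qquad \theta=\tfrac12\min\{1,\sqrt{M/\kappa}\}.
\]

\begin{algorithm}
\caption{Accelerated variance reduction with $M$ gradient differences per epoch.}
\label{alg}
\begin{algorithmic}
\STATE $\tilde x=0$
\FOR{each of $\lceil\log_2(\kappa/\varepsilon)\rceil+4$ rounds}
\STATE $z=\tilde x$, and draw $E$ uniformly from $\{0,\dots,\lceil4/\theta\rceil-1\}$
\FOR{each of $E$ epochs}
\STATE Compute $g'(\tilde x)$
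\FOR{$k=1,\dots,M$}
\STATE $w=(1-\theta)\tilde x+\theta z$
\STATE $v=f_i'(w)-f_i'(\tilde x)+g'(\tilde x)$ for a uniform index $i$
\STATE $z=$ projection of $z-v/(4\kappa\theta)$ on the unit ball
\STATE $x_k=(1-\theta)\tilde x+\theta z$
\ENDFOR
\STATE $\tilde x=\frac1M\sum_kx_k$, computed as a running sum
\ENDFOR
\ENDFOR
\STATE Output $\tilde x$
\end{algorithmic}
\end{algorithm}

\subsection{Full gradients from random visits}

To compute $g'(\tilde x)$, we make short visits at $\tilde x$ and add each gradient to a running sum the first time its index appears. This takes $n$ bits of flags and $O(n\log n)$ visits in expectation.

\subsection{Gradient differences from a partial table}

If $M>m$, then $M\le\rho n$ and we obtain each difference from one long visit. If $M\le m$, we use short visits only. At the start of the epoch we choose a uniformly random set of $2M$ indices, and we record their gradients at $\tilde x$ while computing $g'(\tilde x)$.

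Suppose that $j$ distinct indices have been used so far in the inner loop. With probability $j/n$ we wait for one of these to be drawn. Otherwise we wait for an unused index of the table. Given the indices used so far, the unused part of the table is a uniformly random subset of the other $n-j$ indices. The accepted index is therefore uniform on $\{1,\dots,n\}$. The expected wait is at most $1+n/M$, so the inner loop takes $O(n)$ visits in expectation.

\subsection{Finite precision}

All iterates lie in the unit ball, and all gradients have norm at most $p^4+\kappa$. We round every stored coordinate toward zero, keeping $O(\log(np\kappa/\varepsilon))$ bits. Since $O(m)$ vectors are stored, this gives the memory bound of Theorem~\ref{thm:upper}.

\section{Discussion}\label{sec:disc}

\textbf{Other sampling schemes}: The proof uses that the next index is unpredictable. It says nothing about cyclic orders, random reshuffling, or methods that choose their own indices. Some restriction of this kind is needed, since a method that chooses its indices can imitate a long visit by consecutive short ones.

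\textbf{Structured gradients}: For linearly-parameterized models the table of SAG shrinks to $n$ scalars~\cite{sag}. Theorem~\ref{thm:lower} shows that no comparable compression exists for general smooth convex functions in high dimension. Our hard functions also have large gradients at the optimum, so the theorem does not apply to problems with little noise.

\textbf{Dimension and accuracy}: The exponent $D$ is large, and we have not tried to reduce it. We do not know whether the loss $n^\eta$ can be made logarithmic for methods with arbitrary states. Our lower bound also contains no factor $\log(1/\varepsilon)$.

\appendix

\section*{Appendix A: Proof of Theorem~\ref{thm:upper}}
\setcounter{section}{1}

Write $e(x)=g(x)-g(x^*)$ and consider one inner step, from $z$ to $z^+$. We have $x_k-w=\theta(z^+-z)$. Smoothness, Young's inequality and the optimality condition of the projection give, in turn,
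\begin{align*}
g(x_k)&\le g(w)+\theta g'(w)^\top(z^+-z)+\tfrac12\kappa\theta^2\norm{z^+-z}^2,\\
\theta(g'(w)-v)^\top(z^+-z)&\le\tfrac1{4\kappa}\norm{v-g'(w)}^2+\kappa\theta^2\norm{z^+-z}^2,\\
\theta v^\top(z^+-x^*)&\le2\kappa\theta^2\big(\norm{z-x^*}^2-\norm{z^+-x^*}^2-\norm{z^+-z}^2\big).
\end{align*}
Let $B=g(\tilde x)-g(w)-g'(w)^\top(\tilde x-w)\ge0$. We have $\E v=g'(w)$, and~\cite[Theorem 2.1.5]{nesterov} applied to each $f_i$ gives $\E\norm{v-g'(w)}^2\le2\kappa B$. Moreover $B/2\le(1-\theta)B$, and
\[
g(w)+\theta g'(w)^\top(x^*-z)+(1-\theta)B=(1-\theta)g(\tilde x)+\theta\big[g(w)+g'(w)^\top(x^*-w)\big],
\]
where the last bracket is at most $g(x^*)$. Adding the three inequalities thus yields
\[
\E\big[e(x_k)+2\kappa\theta^2\norm{z^+-x^*}^2\big]\le(1-\theta)e(\tilde x)+2\kappa\theta^2\norm{z-x^*}^2 .
\]
Average this over an epoch, use convexity, and sum over $\lceil4/\theta\rceil$ epochs with reference points $\tilde x^0,\tilde x^1,\dots$ Since $2\kappa\theta^2/M\le1/2$, we obtain
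\[
\theta\sum_{j<\lceil4/\theta\rceil}\E\, e(\tilde x^j)\le e(\tilde x^0)+\tfrac12\norm{\tilde x^0-x^*}^2\le2e(\tilde x^0).
\]
Each round therefore halves the expected error. Since $e(0)\le\kappa/2$, the final expected error is at most $\varepsilon/32$. Rounding to precision $\zeta$ perturbs each inequality by at most $\zeta$ times a polynomial in $np\kappa$. With the stated precision, the expected error is thus at most $\varepsilon/10$.

There are $O(\theta^{-1}\log(\kappa/\varepsilon))$ epochs, each with $O(n\log n)$ expected visits, and $M$ is of order $m+\rho n$. Let $N$ be ten times the resulting bound on the expected number of visits, and stop after $N$ visits. By Markov's inequality, the method fails with probability at most $1/5$. Each epoch makes at most $\rho n$ long visits, so there are at most $\rho N$ in total. \qed

\section*{Appendix B: Proof of Theorem~\ref{thm:lower}}
\setcounter{section}{2}
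\setcounter{subsection}{0}

\subsection{Problem set-up and notation}

Constants $c,C>0$, and those hidden in $\lesssim$, depend only on $\eta$ and $a$. We call a quantity \emph{negligible}, written $\negl$, if it is at most $Cn^Cp^{-c}$. Taking $D$ large makes it smaller than any given negative power of $n$. The symbol $\norm\cdot$ denotes the operator norm for matrices and the Euclidean norm for vectors, tensors and lists of tensors. The Frobenius norm is $\norm\cdot_F$. In this appendix we set
\[
\delta=n^{-\eta/2},\qquad M=\Big\lceil\max\Big\{\frac{m+\rho n}{64},\frac1\delta\Big\}\Big\rceil,\qquad r=\lceil p/M\rceil,\qquad q=\lceil60(1+a)/\eta\rceil,
\]
\[
K=\lfloor c_0\sqrt{\kappa/M}\rfloor,\qquad \tau=\mu=K^{-2},\qquad\sigma=p^3,
\]
where $c_0\le1$ is a small constant. For large $n$ we have $M\le n/16$ and $p\le Mr\le2p$. Until Section~\ref{sec:end} we assume that $K$ exceeds a large constant.

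We use three groups of standard facts. A \emph{standard} matrix has independent $N(0,1)$ entries.

\textbf{Concentration}~\cite{vershynin}. Each of the following holds with probability at least $1-e^{-u}$. A centered Gaussian vector with covariance $\Sigma$ has squared norm $\lesssim\tr\Sigma+u\norm\Sigma$. For a standard matrix $\Xi$ with $k$ rows and a fixed matrix $W$,
\begin{equation}\label{eq:chevet}
\norm{\Xi W}\lesssim\norm W_F+\sqrt{k+u}\,\norm W,\qquad \norm{\Xi W}_F\lesssim\sqrt k\,\norm W_F+\sqrt u\,\norm W .
\end{equation}
The smallest singular value of a standard $k\times k'$ matrix is at least $\sqrt k-\sqrt{k'}-\sqrt{2u}$.

\textbf{The Gaussian orthogonal ensemble (GOE)}. Let $\Theta$ be a symmetric centered Gaussian $p\times p$ matrix with independent entries on and above the diagonal, of variance $2/p$ on it and $1/p$ above it. Then $\norm\Theta\le3$ except with probability $Ce^{-cp}$.

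Suppose that products $\Theta z_1,\Theta z_2,\dots$ are revealed, with each $z_j$ determined by the earlier products. Let $\Pi$ project on the orthogonal complement of the $z_j$. Then $\Theta-\Pi\Theta\Pi$ is determined, and $\Pi\Theta\Pi$ is conditionally distributed as $\Pi\Gamma\Pi$ for an independent copy $\Gamma$ of $\Theta$~\cite{ser}.

If $\Pi$ has rank $p'$ and $v$ is a fixed unit vector in its range, then $\Pi\Gamma\Pi$ is tridiagonal in an orthonormal basis of the range that starts with $v$. Its diagonal entries are $N(0,2/p)$, and its $j$-th off-diagonal entry is distributed as $\chi_{p'-j}/\sqrt p$~\cite{de}. Define the Chebyshev polynomials by $\pi_{-1}=0$, $\pi_0=1$ and $z\pi_l=\pi_{l+1}+\pi_{l-1}$. For bounded $l$ and $p-p'\lesssim K$, the recurrence then shows that
\begin{equation}\label{eq:lanczos}
\pi_l(\Pi\Gamma\Pi)v\ \text{ is the $(l+1)$-th basis vector, up to an error that is negligible in $L^4$.}
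\end{equation}

\textbf{Wick products}~\cite{janson}. Let $\Gamma$ be a centered Gaussian vector with independent copies $\Gamma_1,\dots,\Gamma_d$, and let $\mathcal T$ be a $d$-linear map. The Wick product $\wick{\mathcal T(\Gamma,\dots,\Gamma)}$ is $\mathcal T(\Gamma,\dots,\Gamma)$ minus its $L^2$ projection on polynomials of lower degree. For smooth compactly supported $F$,
\begin{align}
\E\norm{\wick{\mathcal T(\Gamma,\dots,\Gamma)}}^2&=\sum_{\text{permutations }\varpi}\E\big\langle\mathcal T(\Gamma_1,\dots,\Gamma_d),\mathcal T(\Gamma_{\varpi(1)},\dots,\Gamma_{\varpi(d)})\big\rangle,\label{eq:w1}\\
\E\big\langle F(\Gamma),\wick{\mathcal T(\Gamma,\dots,\Gamma)}\big\rangle&=\E\big\langle \nabla^dF(\Gamma)[\Gamma_1,\dots,\Gamma_d],\mathcal T(\Gamma_1,\dots,\Gamma_d)\big\rangle.\label{eq:w2}
\end{align}
If instead $\Gamma=d^{-1/2}\sum_j\Gamma_j$, then
\begin{equation}\label{eq:w3}
\wick{\mathcal T(\Gamma,\dots,\Gamma)}=d^{d/2}\,\E[\mathcal T(\Gamma_1,\dots,\Gamma_d)\mid\Gamma].
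\end{equation}

\subsection{The hard problem}

Draw $\Theta$ from the GOE. Put $H=I+\Theta/8$ if $\norm\Theta\le4$, and $H=I$ otherwise. Given $\Theta$, let $A_1,\dots,A_n$ be $r\times p$ matrices with independent $N(0,H)$ rows, and put $H_i=A_i^\top A_i/r$.

Independently, draw uniform \emph{keys} $\gamma_1,\dots,\gamma_{K+1}\in\{1,\dots,p\}$. Also draw $n$ independent $N(0,\sigma^2I)$ vectors in $\R^{p+1}$, and subtract their average to obtain \emph{masks} $b_1,\dots,b_n$ that sum to zero.

Let $a_{-1}=0$, $a_0=1$, $a_{l+1}=-8a_l-a_{l-1}$ and $\pi=\sum_{l=0}^qa_l\pi_l$. By the Chebyshev recurrence,
\begin{equation}\label{eq:high}
(1+z/8)\,\pi(z)\ \text{ is a linear combination of $\pi_q$ and $\pi_{q+1}$.}
\end{equation}
Put $u_j=\pi(\Theta)e_{\gamma_j}$, where $e_\gamma$ is a coordinate vector, and $\dz(z)=\frac12(|z|-\tau)_+^2$. With $s_0=1$, define
\begin{equation}\label{eq:h}
h_i(x)=\min_{s\in\R^K}\ \frac1{2r}\Big\|A_i\Big(x-\sum_{j=1}^Ks_ju_j\Big)\Big\|^2+\tau\sum_{j=1}^K|s_j|+\sum_{j=1}^{K+1}\dz(x_{\gamma_j}-s_{j-1}).
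\end{equation}
Let $L_0=CM$ for a large constant $C$, and suppose that the keys are distinct and $\norm{H_i}\le L_0-2$. The function $h_i$ is convex, being a partial minimum of a jointly convex function. The function $h_i-\frac{L_0}2\norm\cdot^2$ is concave, being a minimum of concave functions. So $h_i'$ exists and is $L_0$-Lipschitz, and it equals the $x$-gradient of the objective in~\eqref{eq:h} at any minimizer $s$. Taking $s=0$ gives $0\le h_i(x)\le\frac{L_0}2\norm x^2+1$.

We next hide $h_i$ outside a ball. Let $\hub(z)=\int_0^z\min\{1,v_+\}\,dv$, $h_\infty(x)=L_0(\norm x^2-K^2/4)$ and $\Delta=L_0K^2/8$. Define
\begin{equation}\label{eq:f}
F_i=h_i+\Delta\hub\Big(\frac{h_\infty-h_i}\Delta\Big),\qquad f_i(x)=F_i(x)+\frac\mu2\norm x^2+b_i^\top(1,x).
\end{equation}
Here $F_i$ is a convex non-decreasing function of $(h_i,h_\infty)$, so it is convex. We have $F_i\ge h_i$, with equality for $\norm x\le K/2$, and $F_i=h_\infty-\Delta/2$ for $\norm x\ge K$. On the ball of radius $K$, both $h_i'$ and $h_\infty'$ have norm $\lesssim L_0K$. The Lipschitz constant of $F_i'$ is therefore $\lesssim L_0+(L_0K)^2/\Delta\lesssim M$.

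\begin{lemma}\label{lem:geom}
There are constants $c_0,c_1,C_1$ such that the following holds with probability $1-o(1)$, where $J_0=\lfloor c_1K\rfloor$ and $R^2=C_1K$. We have $\norm\Theta\le3$, the keys are distinct, and $\norm{H_i}\le L_0-2$ for all $i$. The functions $x\mapsto f_i(Rx)/(\mu R^2)$ form a problem in $\mathcal F(n,p,\kappa)$. If $x/R$ has accuracy $1/4$ for this problem, then $\norm x\le K$ and $|x_{\gamma_{J_0+1}}|>\tau$.
\end{lemma}

\begin{proof}
The first three properties follow from concentration and from $K^2/p$ being negligible. Since $nr\ge16p$ and $r\gg K$, concentration also gives
\[
\frac1n\sum_iH_i\succeq\frac14I,\qquad \norm{b_i}\lesssim\sigma\sqrt p,\qquad \frac1r\Big\|A_i\sum_js_ju_j\Big\|^2\lesssim\norm s^2\quad\text{for all $i$ and $s$}.
\]
Further, we may assume that $|(u_j)_{\gamma_k}-1_{j=k}|\le\tau/K$ for all $j$ and $k$. For $j=k$ this follows from~\eqref{eq:lanczos} and $a_0=1$. For $j\ne k$ it holds because $\gamma_k$ is uniform and independent of $u_j$.

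Take $s_j=1-j/K$ and $x=\sum_{j\ge1}s_ju_j$. Then $\norm x\lesssim\sqrt K$, so $F_i(x)=h_i(x)\le\tau K+1/(2K)$, and $g(x^*)\le g(x)\lesssim1/K$. Since $g\ge\frac\mu2\norm\cdot^2$, we get $\norm{x^*}\le R$ for large $C_1$. After rescaling, the average is $1$-strongly convex, the gradients at zero have norm at most $p^4$, and the Lipschitz constant is $\lesssim MK^2$. The latter is at most $\kappa$ for small $c_0$.

If $x/R$ has accuracy $1/4$, then $g(x)\lesssim1/K$, and hence $\norm x\le K$. Put $\zeta_j=x_{\gamma_{j+1}}$, and let $s^i$ be a minimizer in~\eqref{eq:h}. From $z^2\le4\dz(z)+2\tau^2$ we get
\[
(\zeta_0-1)^2+\sum_{j=1}^K(\zeta_j-s^i_j)^2\lesssim h_i(x)+1/K .
\]
The vector $v=x-\sum_{j=1}^K\zeta_ju_j$ thus satisfies $v^\top H_iv\lesssim h_i(x)+1/K$. Averaging over $i$ gives $\norm v^2\lesssim1/K$. For $j\le K$, the coordinate $v_{\gamma_j}$ equals $\zeta_{j-1}-\zeta_j$ up to errors whose squares sum to at most $\tau^2K^2$. Therefore
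\[
(1-\zeta_0)^2+\sum_{j=1}^K(\zeta_{j-1}-\zeta_j)^2\lesssim1/K .
\]
By Cauchy--Schwarz, $(1-\zeta_{J_0})^2\lesssim(J_0+1)/K$. Hence $\zeta_{J_0}\ge1/2>\tau$ for small $c_1$.
\end{proof}

The rescaling is deterministic and maps queries to queries, so we work with the $f_i$ from now on.

\subsection{The simulated run}

By averaging over the seed, we may take the method to be deterministic. We add a last short visit with a gradient query at its output.

We run the method on a random clock. At each \emph{step}, a uniform index is drawn together with an independent type. The type is \emph{idle} with probability $1/2$, \emph{long} with probability $M/(2n)$, and \emph{short} otherwise. The method makes its next visit when the declared type comes up, and otherwise keeps its state. We include the visit counter in the state. We may assume $N\le nK$, so the state has $S'\lesssim Mp$ bits. The expected number of steps needed is at most
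\begin{equation}\label{eq:clock}
4(N+1)+2\rho Nn/M\le132(N+1).
\end{equation}

Divide the steps into \emph{phases} $J=1,\dots,J_0$ of $\lfloor\delta n\rfloor$ steps each. Let $h_i^J$ be defined as in~\eqref{eq:h}, but with $s_j=0$ for $j\ge J$ and with the last sum restricted to $j\le J$. Define $F_i^J$ and $f_i^J$ from it by~\eqref{eq:f}. If $\norm{H_i}>L_0-2$ or two of $\gamma_1,\dots,\gamma_J$ coincide, call $i$ \emph{degenerate} and put $F_i^J=h_\infty-\Delta/2$ instead.

In the \emph{simulated run}, the queries of phase $J$ are answered using $f_i^J$. Up to the end of phase $J$, this run depends only on the $A_i$, the masks, the indices and types, the keys $\gamma_1,\dots,\gamma_J$ and the vectors $u_1,\dots,u_{J-1}$.

Consider a query to $f_i^J$ whose reply has first entry $z$. Let $s$ be a minimizer for $h_i^J(z)$, and define the \emph{residual}
\[
\xi=\frac1{\sqrt r}A_i\Big(z-\sum_{1\le j<J}s_ju_j\Big).
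\]
By strict convexity of the square, it does not depend on the choice of $s$. We put $\xi=0$ if $\norm z>K$ or $i$ is degenerate, so that always $\norm\xi^2\lesssim MK^2$. Call the query \emph{harmless} if $\norm z>K$, or if
\begin{equation}\label{eq:harmless}
|z_{\gamma_k}|\le\tau\ \text{ for all }k>J\qquad\text{and}\qquad|\xi^\top A_iu_k|/\sqrt r\le\tau\ \text{ for all }k\ge J .
\end{equation}
These conditions imply that $s$, extended by zeros, satisfies the optimality conditions of~\eqref{eq:h}. On the event of Lemma~\ref{lem:geom}, the functions $f_i$ and $f_i^J$ then have the same value and gradient at $z$. Since $z+\alpha f_i'(z)=x$ characterizes $z$, \emph{a harmless query has the same reply in the simulated and true problems}. The difficult case of~\eqref{eq:harmless} is $k=J$, which occupies the next four subsections.

We first record what the masks hide. Write $f_i^J(x)=f_\infty(x)+G_i(x)+b_i^\top(1,x)$, where $f_\infty=h_\infty-\Delta/2+\frac\mu2\norm\cdot^2$ has Hessian $L_1I$ with $L_1=2L_0+\mu$. The function $G_i$ vanishes for $\norm x\ge K$, and its gradient has Lipschitz constant $\lesssim L_1$. For a query $(x,\alpha)$, put
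\[
y_i=b_i+\big(G_i(z)-z^\top G_i'(z),\ G_i'(z)\big)\in\R^{p+1},
\]
and let $\bar y_i$ be its last $p$ coordinates. Then $z=(x-\alpha\bar y_i)/(1+\alpha L_1)$. The returned value is $f_\infty(z)+y_i^\top(1,z)$, and the returned gradient is $L_1z+\bar y_i$. So the reply is a known function of $y_i$.

\begin{lemma}\label{lem:mask}
Let $U$ and $V$ be disjoint sets of indices with $|U|+|V|\le n/2$, and fix one query for each $i\in V$. Condition on $b_U$ and on all parts of the problem other than the masks. Then the law of $y_V$ has a density with respect to the conditional law $P_0$ of $b_V$, and this density has norm $\lesssim1$ in $L^2(P_0)$.
\end{lemma}

\begin{proof}
The covariance of $b_{U\cup V}$ has eigenvalues in $[\sigma^2/2,\sigma^2]$, and hence so does that of $P_0$. The formulas above express $b_i$ as a Lipschitz function of $y_i$ that moves points by at most $n^C$. Put $\beta_i=\alpha_i/(1+\alpha_iL_1)\le1/L_1$. The Jacobian determinant $\mathcal J_i$ of this function is $1$ unless $\norm z\le K$, and it is always at most $(1+C\beta_iL_1)^p$ in absolute value. By the change-of-variables formula, the density is at most
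\[
\exp\big(n^C\norm{y_V-\E_0y_V}/\sigma^2\big)\prod_{i\in V}|\mathcal J_i| .
\]
The first factor has a bounded fourth moment under $P_0$, because $\sigma=p^3$.

If $\beta_iL_1\le1/(np)$, then $|\mathcal J_i|\le e^{C/n}$. Otherwise $|\mathcal J_i|\le C^p$, and $\mathcal J_i=1$ unless $\bar y_i$ lies in a fixed ball of radius $K/\beta_i\le p^2$. Bounding the Gaussian density by its maximum, any $j$ of these last events hold together with $P_0$-probability at most $(2/p)^{pj}$. The fourth moment of the product is therefore $\lesssim(1+C^{4p}(2/p)^p)^n\lesssim1$. Cauchy--Schwarz completes the proof.
\end{proof}

\subsection{Products of random matrices}\label{sec:prod}

From here to the end of Section~\ref{sec:upper} we fix a phase $J$ and $l\in\{q,q+1\}$. We condition on $\gamma_1,\dots,\gamma_{J-1}$ and on $\Theta$, with $\norm\Theta\le4$, and we write $\gamma=\gamma_J$. We realize the $A_i$ as
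\begin{equation}\label{eq:split}
A_i=(4l+2)^{-1/2}\big(\Xi_i^{(1)}+\dots+\Xi_i^{(4l+2)}\big)H^{1/2},
\end{equation}
with independent standard $r\times p$ matrices $\Xi_i^{(j)}$. The \emph{data} $D_i$ consist of these matrices and $b_i$.

Two of the $4l+2$ copies are set aside. The others are assigned in pairs to $2l$ \emph{levels}, which are arranged in two \emph{strands} of $l$ levels, each ordered from bottom to top. If $(\Xi_i,\Xi_i')$ is the pair assigned to level $\lambda$, we put
\[
E_{i\lambda}=\Xi_i/\sqrt p,\qquad C_{i\lambda}=\Xi_i'Q_\lambda/\sqrt r,\qquad X_{i\lambda}=E_{i\lambda}^\top C_{i\lambda},
\]
where the $Q_\lambda$ are any fixed $p\times p$ matrices with $\norm{Q_\lambda}\le1$. For a level $\lambda$ with at least $d$ levels below it, and $\beta\in\{1,\dots,n\}^d$, write
\[
B_\beta=X_{\beta_1,\lambda-1}\cdots X_{\beta_d,\lambda-d},\qquad B(c)=\sum_\beta c_\beta B_\beta .
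\]
The empty product is the identity. Every fixed moment of the norms of these matrices is at most $n^C$. Events of negligible probability therefore contribute negligibly to the expectations below.

\begin{lemma}\label{lem:norms}
On an event $\mathcal E$ whose complement has negligible probability, the following hold for all $i$, $\lambda$ and $d$.
\begin{enumerate}
\item[(a)] $\norm{E_{i\lambda}}\lesssim1$, and $\norm{\sum_{j\in I}C_{j\lambda}^\top C_{j\lambda}}\lesssim M$ whenever $|I|\le M$.
\item[(b)] $\norm{C_{i\lambda}B(c)}^2\lesssim M\norm c^2$ for all $c$.
\item[(c)] If $d=1$, then $\sum_k\norm{C_{i\lambda}B(c_k)v}^2\lesssim M$ for every unit vector $v$ and every orthonormal family $(c_k)$ of at most $M$ vectors.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Stacking $M$ matrices gives at most $2p$ rows. Apply~\eqref{eq:chevet} with $u=p$, and take a union bound over the sets $I$.

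(b) The case $d=0$ follows from (a). For $d\ge1$, fix a unit vector $c$ and split it into parts $c_j$ according to $\beta_1=j$. Then $B(c)=[E_{1,\lambda-1}^\top\cdots E_{n,\lambda-1}^\top]W$, where $W$ stacks the matrices $C_{j,\lambda-1}B(c_j)$ of depth $d-1$. By induction, $\norm W^2\lesssim M$ and $\norm W_F^2\lesssim rM\lesssim p$.

The matrix $W$ is independent of the $E_{j,\lambda-1}$. So~\eqref{eq:chevet} with $u=r$ gives $\norm{B(c)}^2\lesssim M$ and $\norm{B(c)}_F^2\lesssim p$. A second application gives $\norm{C_{i\lambda}B(c)}^2\lesssim(p+rM)/r\lesssim M$. We finish with a union bound over a $\frac12$-net of the unit sphere, whose size $5^{n^d}$ is much smaller than $e^r$.

(c) Put $W_j=C_{i\lambda}E_{j,\lambda-1}^\top$. By (a) and~\eqref{eq:chevet} with $u=r$, we may assume that $\norm{W_j}\lesssim1$ for all $j$. Fix a unit vector $v$ and an $M\times n$ matrix $(c_{kj})$ of norm at most one, and put $v_j=C_{j,\lambda-1}v$. We must bound the squared norm of the list $(\sum_jc_{kj}W_jv_j)_k$.

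By (a), the $M$ largest values of $\norm{v_j}^2$ have sum $\lesssim M$, so those indices contribute $\lesssim M$. All other indices have $\norm{v_j}\lesssim1$. Given the matrices $C$, their vectors $W_jv_j$ are independent centered Gaussians whose covariances have norm $\lesssim M/p\lesssim1/r$. Their contribution is thus a Gaussian vector in $\R^{Mr}$ whose covariance has norm $\lesssim1/r$. Its squared norm is $\lesssim M$ except with probability $e^{-10p}$. The list is bilinear in $(c,v)$, and we finish with $\frac14$-nets, which contain at most $9^{p+Mn}$ pairs.
\end{proof}

\begin{lemma}\label{lem:dual}
Fix a constant $C_2$, a level $\lambda$, a depth $d$ and a set $V$ of indices. Let $w=(w_{i\beta\iota})$ be a random list of vectors in $\R^p$, where $i\in V$ and $\iota$ ranges over any finite set. Suppose that $(E_{i\lambda})_{i\in V}$ is independent of $w$ and the other matrices taken together. Then, outside $\mathcal E^c$ and an event of probability $e^{-C_2Mp}$,
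\[
\sum_\iota\Big\|\sum_{i,\beta}B_\beta^\top X_{i\lambda}^\top w_{i\beta\iota}\Big\|^2\lesssim\Lambda\norm w^2,\qquad
\Lambda=\begin{cases}M&\text{if $d=0$, or if $d=1$ and $|V|=1$,}\\ M^2&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{proof}
Condition on $w$ and the other matrices, and fix $\iota$. For each $i$, a singular value decomposition gives $w_{i\beta\iota}=\sum_k(c_{ik})_\beta\,v_{ik}$, with orthonormal $c_{ik}$ and orthogonal $v_{ik}$. The inner sum becomes
\[
\sum_{i,k}W_{ik}^\top E_{i\lambda}v_{ik},\qquad W_{ik}=C_{i\lambda}B(c_{ik}).
\]
The vectors $E_{i\lambda}v_{ik}$ are independent, with laws $N(0,\norm{v_{ik}}^2I/p)$. On $\mathcal E$, any sum of at most $M$ of the matrices $W_{ik}^\top W_{ik}$ has norm $\lesssim\Lambda$. This follows from (a) if $d=0$, from (c) if $d=|V|=1$, and from (b) otherwise. The property involves only the conditioned variables, so we may assume it.

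Order the pairs $(i,k)$ by decreasing $\norm{v_{ik}}$ and cut them into groups of $M$. Let $w_\iota$ be the part of $w$ with the given $\iota$. On $\mathcal E$, the first group contributes a vector of squared norm $\lesssim\Lambda\norm{w_\iota}^2$. In each later group, every $\norm{v_{ik}}^2$ is at most the average over the preceding group. The later groups therefore contribute a centered Gaussian vector in $\R^p$ whose covariance has norm $\lesssim\Lambda\norm{w_\iota}^2/(Mp)$.

These vectors are jointly Gaussian as $\iota$ varies. Summing over the diagonal blocks, their joint covariance has norm $\lesssim\Lambda\norm w^2/(Mp)$ and trace $\lesssim\Lambda\norm w^2/M$. Concentration with $u=C_2Mp$ gives the result.
\end{proof}

\subsection{The Lyapunov function and its initial value}

Let $\omega_t$ be the state after $t$ steps of phase $J$. The state $\omega_0$ and the data are jointly independent of $\gamma$ and of the indices and types of this phase. Our goal is to show that $\omega_t$ predicts poorly the tensor
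\begin{equation}\label{eq:Y}
Y=\Big(\prod_{\lambda\in\text{strand }1}\sum_{i=1}^nX_{i\lambda}\Big)e_\gamma\ \otimes\ \Big(\prod_{\lambda\in\text{strand }2}\sum_{i=1}^nX_{i\lambda}\Big)e_\gamma ,
\end{equation}
where higher levels stand to the left. We sort the terms of $Y$ according to which indices coincide.

A \emph{diagram} consists of a bottom segment of each strand (possibly empty), a partition of these levels into \emph{blocks}, and a marking of each block as \emph{free} or \emph{pinned}. A \emph{labelling} assigns distinct indices to the blocks. It defines a \emph{word} $(X\cdots Xe_\gamma)\otimes(X\cdots Xe_\gamma)$, in which level $\lambda$ contributes $X_{i\lambda}$ if its block has label $i$.

For a set $U$ of indices, let $Y_U$ be the list with one entry for each labelling of the pinned blocks by elements of $U$. That entry is the sum of the words over all labellings of the free blocks by indices outside $U$. With $U$ an independent uniform set of size $k$, our Lyapunov function is
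\[
\Psi(t,k)=\E\big\|\E[Y_U\mid\G_t^U]\big\|^2,\qquad \G_t^U=\text{the $\sigma$-field generated by }\omega_t,\ \gamma,\ U,\ (D_i)_{i\in U}.
\]
A diagram is \emph{proper} if the top level of each non-empty segment lies in a free block. To \emph{trim} a diagram is to delete the maximal run of pinned levels at the top of each segment. The result is proper and has the same free blocks. Each entry of the original list is obtained from an entry of the trimmed list by applying the deleted matrices.

\begin{lemma}\label{lem:init}
For a non-empty proper diagram and $k\le n/2$, the value $\Psi(0,k)$ is negligible.
\end{lemma}

\begin{proof}
Fix $U$. There are at most $n^{2l}$ words, so it is enough to treat one. After exchanging the strands if necessary, it has the form $x_\gamma=(E^\top W_1e_\gamma)\otimes(W_2e_\gamma)$. Here $E=E_{i\lambda}$ for some $i\notin U$, and $E$ is independent of $(W_1,W_2,D_U)$.

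Let $x=(x_1,\dots,x_p)$ and $T=\E[x\mid\omega_0,D_U]$. Since $\gamma$ is uniform and independent, the quantity to bound is $\E\norm T^2/p$. For each of the $2^{S'}$ possible states, the corresponding normalized list $\hat T$ is a function of $D_U$. Given $(W_1,W_2,D_U)$, the variable
\[
\langle\hat T,x\rangle=\sum_j(W_1e_j)^\top E\,\hat T_jW_2e_j
\]
is a centered Gaussian with variance at most $\norm{W_1}^2\norm{W_2}^2/p$. The maximum of its square over all states has expectation $\lesssim(S'/p)\,\E[\norm{W_1}^2\norm{W_2}^2]\le n^C$. Hence $\E\norm T^2=\E\langle T,x\rangle\le n^C(\E\norm T^2)^{1/2}$, and so $\E\norm T^2\le n^{2C}$.
\end{proof}

\subsection{Lyapunov upper bound}\label{sec:upper}

Put $n'=\lfloor n/(16l)\rfloor$ and $\bar M=M\delta^{1/6}\ge1$.

\begin{lemma}\label{lem:lyap}
Consider a proper diagram with $\ell$ levels and $\nu$ free blocks. If $t\le\delta n$ and $t+k+\nu n'\le n/2$, then
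\[
\Psi(t,k)\lesssim\bar M^\ell+\negl .
\]
\end{lemma}

\begin{proof}
We use induction on $\nu$. If $\nu=0$, the diagram is empty and $\Psi=1$. Let $\nu\ge1$ and write $\G=\G_t^U$.

\emph{One step of the method.} By Jensen's inequality, we may bound $\Psi(t+1,k)$ by conditioning on $\G$, the type, the index $i$, and the \emph{observation} $o_i$. The observation is $y_i$ for a short step and the new state for a long step. We define $o_i$ for every $i$, as what would be observed if $i$ were drawn, using a dummy query if the method makes none. If the step is idle or $i\in U$, nothing is added to $\G$ except independent variables.

Suppose that $i\notin U$, and write $Y_U=\tilde Y+R$, where $R$ collects the words in which a free block has label $i$. The list $\tilde Y$ is a sublist of $Y_{U\cup\{i\}}$. Its average over $i\notin U$ is $\vartheta Y_U$, where $\vartheta=1-\nu/(n-k)$. Let $\partial Z=\E[Z\mid\G,i,o_i]-\E[Z\mid\G,i]$. The observation is determined by $\G$, $i$ and $D_i$. So orthogonality of martingale increments and Jensen's inequality give
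\[
0\le\E\norm{\partial\tilde Y}^2\le\Psi(t,k+1)-\vartheta^2\Psi(t,k),
\]
\[
\E\norm{\E[Y_U\mid\G,i,o_i]}^2\le\Psi(t,k)+2\E\norm{\partial\tilde Y}^2+2\E\norm{\partial R}^2 .
\]
The step is idle with probability $1/2$, which cancels the factors $2$. The first line also gives $\Psi(t,k)\le\vartheta^{-2}\Psi(t,k+1)$. Therefore
\begin{equation}\label{eq:rec}
\Psi(t+1,k)\le\vartheta^{-2}\,\Psi(t,k+1)+\Sigma_{\rm short}+\frac Mn\Sigma_{\rm long},
\end{equation}
where $\Sigma_{\rm type}=\E\norm{\E[R\mid\G,i,o_i]}^2$ for a step of that type, with $i$ uniform outside $U$.

\emph{Enlarging $U$.} Split $R$ according to which free block has label $i$. Up to a constant factor, we may treat each block separately. Pin the chosen block. Let $V$ be a uniform set of size $n'$ disjoint from $U$. For $i\in V$, let $Z_i$ be the part of the new diagram's list for $U\cup V$ in which the chosen block has label $i$ and the other pinned blocks have labels in $U$.

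Averaging $Z_i$ over the sets $V$ containing $i$ gives the corresponding part of $R$, multiplied by the probability that $\nu-1$ given indices avoid $V$. This probability is at least $1/2$. By Jensen's inequality, the contribution of the block to $\Sigma_{\rm type}$ is
\begin{equation}\label{eq:source}
\lesssim\frac1n\,\E\norm w^2,\qquad\text{where } w=(w_i)_{i\in V},\quad w_i=\E[Z_i\mid\G,V,o_i].
\end{equation}
Now trim the new diagram, deleting $j_1$ and $j_2$ levels from the two strands. Let $Y'$ and $\Psi'=\Psi'(t,k+n')$ belong to the trimmed diagram, which has $\nu-1$ free blocks. We claim that
\begin{equation}\label{eq:claim}
\E\norm w^2\lesssim\Lambda'\Psi'+\negl,\qquad
\Lambda'=M^{\min\{j_1,3\}+\min\{j_2,3\}}\cdot\begin{cases}1&\text{for a short step,}\\ n/M&\text{for a long step.}\end{cases}
\end{equation}
If $j_1=j_2=0$, this is Jensen's inequality, since $(Z_i)$ is a sublist of $Y'_{U\cup V}$.

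\emph{Duality.} Otherwise, assume by symmetry that $j_1\ge1$. The original diagram was proper, so the top level of each deleted run has label $i$. We have $(Z_i)_{i\in V}=\mathcal L^\top Y'_{U\cup V}$, where the linear map $\mathcal L^\top$ applies the deleted matrices. Both $\mathcal L$ and $w$ are determined by $\G_t^{U\cup V}$ and the split of $U\cup V$ into $U$ and $V$, and the split carries no further information. Hence
\begin{equation}\label{eq:cs}
\E\norm w^2=\E\langle\mathcal Lw,Y'_{U\cup V}\rangle=\E\big\langle\mathcal Lw,\E[Y'_{U\cup V}\mid\G_t^{U\cup V}]\big\rangle\le\big(\Psi'\,\E\norm{\mathcal Lw}^2\big)^{1/2}.
\end{equation}
It is enough to show that $\norm{\mathcal Lw}^2\lesssim\Lambda'\norm w^2$ except with negligible probability. Indeed, \eqref{eq:cs} and $\Psi'\le n^C$ then give~\eqref{eq:claim}.

We apply $\mathcal L$ in two stages, each of the form in Lemma~\ref{lem:dual}. The index $\iota$ records the labels that are not being summed and the coordinate in the other tensor factor. We put $w=0$ on combinations of labels that do not occur. If $j_2\ge1$, the first stage applies the transposed run of strand~2, separately for each $i$, with $d=j_2-1$. The second stage applies the transposed run of strand~1, with $d=j_1-1$, and sums over $i$. The first stage involves no matrix of strand~1, so it preserves the independence needed for the second. Its cost is at most $M^{\min\{j_2,2\}}$.

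\emph{Short steps.} The list $w$ is a function of $\omega_t$, $y_V$ and $(\gamma,U,V,D_U)$. Replace $\omega_t$ by a fixed state, which also fixes the queries. If $y_V$ had the law $P_0$ of Lemma~\ref{lem:mask}, then $w$ would be independent of the matrices with indices in $V$. Lemma~\ref{lem:dual} would then give
\[
\norm{\mathcal Lw}^2\lesssim M^{\min\{j_1,2\}+\min\{j_2,2\}}\norm w^2
\]
on $\mathcal E$, except with probability $(n+1)e^{-C_2Mp}$. By Lemma~\ref{lem:mask} and Cauchy--Schwarz, the exceptional probability under the true law is at most a constant times the square root of this. For large $C_2$, a union bound over the $2^{S'}$ states shows that the inequality also holds for the state $\omega_t$, except with negligible probability.

\emph{Long steps.} Now $w_i$ is a function of $(\gamma,U,V,D_U)$ and of the pair $(\omega_t,o_i)$, which takes at most $4^{S'}$ values. By a union bound, Lemma~\ref{lem:dual} applies to every $w_i$ with the set $\{i\}$. It remains to find the cost of the second stage.

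If $j_1=1$, Lemma~\ref{lem:norms}(a) gives $\norm{\sum_{i\in V}C_{i\lambda}^\top C_{i\lambda}}\lesssim n$, so the cost is $\lesssim n$. If $j_1\ge2$, summing over $i$ by Cauchy--Schwarz costs a factor $n$. The total is then $\lesssim nM$ for $j_1=2$ and $\lesssim nM^2$ for $j_1\ge3$. In each case the cost is $\lesssim(n/M)M^{\min\{j_1,3\}}$. This proves~\eqref{eq:claim}.

\emph{Conclusion.} Iterate~\eqref{eq:rec} down to time zero. The sum of the two arguments of $\Psi$ is preserved, so the induction hypothesis applies to every $\Psi'$, and $|U|+|V|\le n/2$ throughout. The factors $\vartheta^{-2}$ have a bounded product. With~\eqref{eq:source}, \eqref{eq:claim} and Lemma~\ref{lem:init}, we get
\[
\Psi(t,k)\lesssim\delta\max_{j_1+j_2\le\ell}M^{\min\{j_1,3\}+\min\{j_2,3\}}\bar M^{\ell-j_1-j_2}+\negl .
\]
Finally, $\delta^{1/2}M^{\min\{j,3\}}\le\bar M^{\min\{j,3\}}\le\bar M^j$ for every $j\ge0$.
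\end{proof}

Take $U=\{i\}$ for a uniform index $i$. The tensor $Y$ in~\eqref{eq:Y} is a sum of boundedly many $Y_U$, over the diagrams with all $2l$ levels and at most one pinned block. On $\mathcal E$, each run deleted by trimming has squared norm $\lesssim M$, by Lemma~\ref{lem:norms}(a,b). These runs are determined by $D_i$. So Lemma~\ref{lem:lyap} gives, for $t\le\delta n$,
\begin{equation}\label{eq:main}
\E\big\|\E[Y\mid\omega_t,\gamma,i,D_i]\big\|^2\lesssim M^2\bar M^{2l}+\negl .
\end{equation}

\subsection{Domination of the correlation with the next link}

\begin{lemma}\label{lem:force}
Fix a step of phase $J$ and a position in the sequence of queries of that step. Let $i$ be the index drawn, and let $\xi$ be the residual of that query, or zero if there is no such query. Then
\[
\E\big[1_{\norm\Theta\le3}\,(\xi^\top A_iu_J)^2/r\big]\lesssim M^3K^2\delta^{q/6}+\negl .
\]
\end{lemma}

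\begin{proof}
Let $\chi(\Theta)\in[0,1]$ be smooth, equal to one near $\{\norm\Theta\le3\}$, and supported in $\{\norm\Theta<4\}$. Mollifying an indicator gives such a function whose derivatives of bounded order are at most $p^C$.

Put $\tilde A_j=A_jH^{-1}$, and let $A$ and $\tilde A$ be the stacked matrices. Since $A_iu_J=\tilde A_iHu_J$, by~\eqref{eq:high} it suffices to bound $\E[\chi\,(\xi^\top\tilde A_iw)^2/r]$ for $w=\pi_l(\Theta)e_\gamma$, where $\gamma=\gamma_J$ and $l\in\{q,q+1\}$. Let $\tilde a_1,\dots,\tilde a_r$ be the rows of $\tilde A_i$, and define the tensor
\[
\mathcal B=\frac1r\sum_{j,k}\xi_j\xi_k\,\wick{\tilde a_j\otimes\tilde a_k}=\frac1r\big(\tilde A_i^\top\xi\xi^\top\tilde A_i-\norm\xi^2H^{-1}\big).
\]
Wick products in $\tilde A$ are taken conditionally on $\Theta$, with the entries of $\xi$ treated as coefficients. We have $\norm{\mathcal B}_F\le n^C$, and the term $\norm\xi^2w^\top H^{-1}w/r$ is negligible on the support of $\chi$. So it suffices to bound $\E[\chi\langle\mathcal B,w\otimes w\rangle]$.

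\emph{Removing the earlier links.} Reveal $\gamma_1,\dots,\gamma_{J-1}$ and the vectors $\Theta^de_{\gamma_j}$ for $j<J$ and $d\le q$. These determine $u_1,\dots,u_{J-1}$. Let $\Pi$ be the associated projector, of rank $p'\ge p-qK$. Put $\Theta'=\Pi\Theta\Pi$, $v=\Pi e_\gamma$ and $w'=\pi_l(\Theta')v$.

The matrix $\pi_l(\Theta)-\pi_l(\Theta')\Pi$ has rank $\lesssim K$ and norm $\lesssim(1+\norm\Theta)^l$, and it is independent of $\gamma$. Hence $\E\norm{w-w'}^4\lesssim K/p$, and we may replace $w$ by $w'$.

Now condition also on $\gamma$, and let $\mathcal W=\wick{(\Theta')^lv\otimes(\Theta')^lv}$. This is the component of $w'\otimes w'$ orthogonal to all polynomials in $\Theta'$ of degree less than $2l$. By~\eqref{eq:lanczos}, $\E\norm{w'\otimes w'}^2\le(1+\negl)\norm v^4$. In~\eqref{eq:w1} for $\mathcal W$ every term is non-negative, as we see by expanding in an orthonormal basis of the range of $\Pi$ that starts with $v/\norm v$. The identity permutation contributes $((p'+1)/p)^{2l}\norm v^4$. By Pythagoras' theorem, $\E\norm{w'\otimes w'-\mathcal W}^2$ is negligible. It remains to bound $\E[\chi\langle\mathcal B,\mathcal W\rangle]$.

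\emph{Integration by parts.} Condition also on $i$. Given all that has been revealed, $\xi$ is a function of $A$ and of variables independent of $(\Theta',A)$. So $\psi_{jk}(A)=\E[\xi_j\xi_k\mid A,\Theta']$ is bounded by $n^C$ and does not depend on $\Theta'$.

Let $\varphi_H$ be the density of $A$. A derivative of $\varphi_H$ of even order in the entries of $A$ equals $\varphi_H$ times the Wick product of the corresponding entries of $\tilde A$. Therefore
\[
F(\Theta'):=\E[\mathcal B\mid\Theta']=\frac1r\sum_{j,k}\int\psi_{jk}(A)\,(\nabla_j\otimes\nabla_k)\varphi_H(A)\,dA,
\]
where $\nabla_j$ is the gradient in the $j$-th row of $A_i$. By the heat equation, differentiating $\varphi_H$ in $\Theta'$ along a direction $\Gamma$ applies the operator $\frac1{16}\sum_{\text{rows of }A}\tr(\Gamma\nabla^2)$. These operators have constant coefficients, so
\[
\nabla^{d}F[\Gamma_1,\dots,\Gamma_{d}]=\frac1{16^{d}r}\sum_{j,k}\E\Big[\xi_j\xi_k\,\wick{\tilde a_j\otimes\tilde a_k\prod_{e=1}^{d}\tr(\Gamma_e\tilde A^\top\tilde A)}\ \Big|\ \Theta'\Big].
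\]
In particular, these derivatives are at most $p^C$ on the support of $\chi$, for $d\le2l$.

Apply~\eqref{eq:w2} to $\chi F$. The terms in which $\chi$ is differentiated vanish unless $\norm\Theta>3$. After averaging over the conditioning, they contribute at most $p^Ce^{-cp}$. For a copy $\Gamma$ of $\Theta'$ and symmetric $W$, we have $\E[\tr(\Gamma W)\Gamma]=\frac2p\Pi W\Pi$. Hence, up to a negligible error,
\begin{equation}\label{eq:ibp}
\E[\chi\langle\mathcal B,\mathcal W\rangle]=\frac1{(8p)^{2l}r}\,\E\Big[\chi\ \wick{\big(\xi^\top\tilde A_i(\Pi\tilde A^\top\tilde A\Pi)^le_\gamma\big)^2}\Big].
\end{equation}

\emph{Decoupling.} In~\eqref{eq:ibp}, condition on $\Theta$ and $\gamma_1,\dots,\gamma_{J-1}$ only, as in Section~\ref{sec:prod}. By~\eqref{eq:w3} and~\eqref{eq:split}, up to a constant factor we may drop the Wick ordering and replace the $4l+2$ occurrences of $\tilde A$ by the separate copies $\Xi^{(j)}H^{-1/2}$. This is legitimate because $\xi$ depends on the copies only through their sum.

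Choose $Q_\lambda=\frac12H^{-1/2}\Pi$ at the bottom level of each strand, and $Q_\lambda=\frac12H^{-1/2}\Pi H^{-1/2}$ at the other levels. Each level then contributes $2\sqrt{rp}\sum_jX_{j\lambda}$. The conditional value of~\eqref{eq:ibp} is thus a bounded multiple of
\[
(r/p)^l\,\E\langle z_1\otimes z_2,Y\rangle,\qquad z_e=H^{-1/2}\Pi H^{-1/2}\,\Xi_i^{(e)\top}\xi/\sqrt r,
\]
where $\Xi^{(1)}$ and $\Xi^{(2)}$ are the two copies that were set aside.

The vectors $z_1$ and $z_2$ are determined by $(\omega_t,\gamma,i,D_i)$ and the independent type of the step. They satisfy $\E[\norm{z_1}^2\norm{z_2}^2]\lesssim(M^2K^2)^2$. By Cauchy--Schwarz and~\eqref{eq:main}, the last display is in absolute value
\[
\lesssim M^{-l}\cdot M^2K^2\cdot M\bar M^l+\negl=M^3K^2\delta^{l/6}+\negl .\qedhere
\]
\end{proof}

\subsection{Number of visits}\label{sec:end}

Consider a query of phase $J$ in the simulated run, and restrict to the event that $\norm\Theta\le3$ and $\norm z\le K$. For $k>J$, the key $\gamma_k$ is independent of $(z,\xi,A_i,\Theta)$. So $z_{\gamma_k}^2$ and $(\xi^\top A_iu_k)^2/r$ have expectations at most $n^C/p$ on this event.

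By Lemma~\ref{lem:force} and Markov's inequality, the probability that $\norm\Theta\le3$ and the query is not harmless is
\[
\lesssim\tau^{-2}M^3K^2\delta^{q/6}+\negl\le n^{3+3a}\,n^{-5-5a}+\negl .
\]
There are at most $K\cdot n\cdot n^a\le n^{1+3a/2}$ queries. For large $D$, all of them are therefore harmless with probability $1-o(1)$.

When this holds together with the event of Lemma~\ref{lem:geom}, the true and simulated runs coincide for $J_0$ phases. If the method finishes within them, its output $x$ was the point of a harmless query. Then $\norm x>K$ or $|x_{\gamma_{J_0+1}}|\le\tau$, and the method fails by Lemma~\ref{lem:geom}.

If $1320(N+1)\le J_0\lfloor\delta n\rfloor$, then by~\eqref{eq:clock} the method finishes in time with probability at least $9/10$. It then succeeds with probability at most $1/10+o(1)$, which contradicts the assumption that it reaches accuracy $1/4$. Hence, when $K$ exceeds a large constant,
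\begin{equation}\label{eq:final}
N\gtrsim\delta n\sqrt{\kappa/M}\gtrsim n^{1-3\eta/4}\sqrt{\frac{\kappa}{m+\rho n}},
\end{equation}
where we used $M\lesssim(m+\rho n)/\delta$.

Finally, every method that reaches accuracy $1/4$ has $N>n/10$. To see this, take $f_i(x)=\frac12\norm x^2$ for all $i$, and add $\pm nx_1$ to one function, with the function and the sign chosen uniformly. No point has accuracy $1/4$ for both signs. With at most $n/10$ visits, the special function is seen with probability at most $1/10$, so the success probability is at most $11/20<2/3$.

If $K$ is bounded by a constant, then $\kappa\lesssim M$, and $N>n/10$ implies~\eqref{eq:final} as well. In all cases, combining~\eqref{eq:final} with $N>n/10$ gives Theorem~\ref{thm:lower} for large $n$. \qed

\end{document}
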